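# CONVEXITY OF A JOINT PROBLEM OF PRICING AND RESOURCE ALLOCATION WITH SEVERAL OFFERS PER MARKET

Claude

*Autonomous unpublished manuscript*

**Abstract.** A telecommunications operator sets tariffs and reserves bandwidth for its services, and customers choose between these services and the fixed offers of competitors. Bouhtou and Erbs gave a condition for the revenue of a market to be concave in the reserved bandwidth when each side has one offer, and left open the case of several offers. We settle that case for any finite number of offers on either side, and for any distribution with finite mean of the customers' scalar valuation of quality. Without upper bounds on the tariffs, the revenue is jointly concave in the capacities, for all competing tariffs, if and only if two classical regularity conditions hold where they are relevant: one when some offer of the operator is better than a competing offer, the other when some offer is worse. Under both conditions the network problem is an explicit convex program, whose solution gives the tariffs by a formula. With upper bounds, and unless the distribution is a point mass, concavity for all competing tariffs and all bounds needs exactly one more condition: no competing offer has two better or two worse offers of the operator. Finally, every fixed market with a non-concave revenue yields a network problem that is NP-hard to approximate within some constant factor.

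**Keywords.** Bilevel programming, revenue management, pricing, resource allocation, convexity, vertical differentiation.

**Mathematics Subject Classification.** 90C90, 90C25, 91B24.

## 1. INTRODUCTION

Revenue management on a network combines two decisions: what to charge for each service, and how much of each shared resource to keep for it. Bilevel programming describes both, together with the reaction of the customers. It has been applied to road tolls by Labbé *et al.* [14], to airlines by Côté *et al.* [7], and to telecommunications by Bouhtou *et al.* [4].

Bouhtou and Erbs [3] studied the telecommunications problem with a continuum of market segments and one offer of each side per market. Let $q(\alpha)$ be the demand captured when the marginal segment is $\alpha$. Their main result (Theorem 5.1 of [3]) states, for a positive differentiable density, that the revenue as a function of the quantity sold is concave if and only if
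$$q(\alpha)\,q''(\alpha)\le 2\,q'(\alpha)^2 \tag{1}$$
on the relevant range of segments. They deduce that (1) is sufficient for the resource allocation problem to be convex. Their conclusion leaves open the case of several offers, where the tariffs depend on one another.

The objective of this paper is to resolve that case. We allow several competing offers as well, with qualities interleaved in any way with those of the operator. The competing offers that keep some customers then change with the capacities, so the revenue is made of many pieces. We obtain the following results, assuming only that the valuations have a finite mean.

- Without tariff bounds, we determine the distributions and qualities for which the revenue is jointly concave in the capacities for all competing tariffs (Theorem 5.1). The conditions are the two forms of (1), whatever the number of offers.
- We determine when this remains true for all tariff bounds (Theorem 5.2). Unless the distribution is a point mass, two offers better than the same competing offer already rule it out.
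- Without tariff bounds and under both forms of (1), we give an explicit convex program and a formula for the tariffs (Section 7.1).
- Any one market with a non-concave revenue makes the network problem NP-hard to approximate within some constant factor (Theorem 7.1). So the conditions cannot be avoided by a better reformulation, unless P = NP.

Several ingredients are classical. The two forms of (1) are the monotonicity of the virtual value and of the virtual cost [17, 18], and their reading as concavity in quantities goes back to Bulow and Roberts [5]. Caplin and Nalebuff [6] give sufficient conditions for quasi-concavity of the profit of one product facing many rivals. The demand model is that of Mussa and Rosen [16]. Against a single outside option and without tariff bounds, its revenue separates into "upgrades", as in Johnson and Myatt [10, 11], and concavity follows directly. See Akçay *et al.* [1] for this demand model in revenue management.

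The closest work on richer competition is that of Jullien [12], who characterizes optimal contracts when the outside option depends on the type. His "potential separation" assumption is essentially our pair of conditions, and he treats exclusion by letting the seller imitate the outside option. We borrow that idea in the form of a fictitious resale of the competing offers. Our operator has finitely many offers with limited capacities and cannot actually resell, so we must prove that the fiction is exact. McCann and Zhang [15] characterize concavity in a different variable, the indirect utility, and Ho [9] studies best responses to rival menus when valuations are firm-specific. To our knowledge, joint concavity in the capacities against an arbitrary competing menu, the classification with tariff bounds, and the hardness result for each non-concave market are new.

Sections 2 and 3 present the problem and its model. Section 4 studies the revenue function, and Section 5 proves the conditions for convexity. Section 6 applies them to the Weibull distribution. Section 7 deals with solution methods and their limits.

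## 2. THE JOINT PRICING AND RESOURCE ALLOCATION PROBLEM

The operator owns a directed network in which arc $e$ has capacity $C_e$. A market $k$ is an origin-destination pair with total demand $d_k$. Each offer of the operator is routed on a given path. The competition has unlimited capacity and does not react.

We measure quantities on a market as fractions of its total demand, and omit the index $k$ when only one market is involved. The data of a market are:

| Symbol | Meaning |
|---|---|
| $\mu$ | probability distribution of the segments $s\in\mathbb R$, with $\int\lvert s\rvert\,d\mu<\infty$ |
| $I$, $J$ | nonempty finite sets of offers of the operator and of the competition |
| $D_\ell$ | value of the features of offer $\ell\in O=I\cup J$ |
| $c_j\ge0$ | tariff of the competing offer $j$ |
| $\bar T_i\in(0,+\infty]$ | upper bound on the tariff of offer $i\in I$ |
| $\mathcal A(i)$ | routing path of offer $i\in I$ |

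As in [3], segment $s$ perceives an offer with tariff $T$ and features $D$ at the apparent price $T+sD$. We call $a_\ell=-D_\ell$ the *quality* of $\ell$, and say that $\ell$ is *better* than $\ell'$, and $\ell'$ *worse* than $\ell$, if $a_\ell>a_{\ell'}$. The distribution $\mu$ may have atoms. Its mean must be finite for the customers' objective below to be defined.

## 3. BILEVEL OPTIMIZATION MODEL

### 3.1. The customers' problem

An *assignment* is a family of measurable functions $v_\ell:\mathbb R\to[0,1]$, $\ell\in O$, with sum $1$. Its *sales* are $y_\ell=\int v_\ell\,d\mu$. Given finite tariffs $0\le T_i\le\bar T_i$ and capacities $q_i\ge0$, and with $T_j=c_j$ for $j\in J$, the customers solve
$$\min_v\ \sum_{\ell\in O}\int(T_\ell+sD_\ell)\,v_\ell(s)\,d\mu(s)\qquad\text{s.t.}\quad y_i\le q_i\quad\forall i\in I. \tag{2}$$
The operator earns $\sum_{i\in I}T_iy_i$. As in [3], ties between optimal assignments are resolved in its favor.

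### 3.2. The resource allocation model

For $q\in\mathbb R_+^I$, let $R(q)$ be the supremum of the revenue over all tariffs and all capacities not exceeding $q$. The joint problem is
$$(\tilde P)\qquad\max_{q_k\ge0}\ \sum_k d_kR_k(q_k)\qquad\text{s.t.}\quad\sum_{(k,i):\,e\in\mathcal A_k(i)}d_k\,q_{k,i}\le C_e\quad\forall e.$$
Its constraints are linear, so it is a convex problem when the functions $R_k$ are concave.

## 4. STUDY OF THE REVENUE FUNCTION

We use the convention $0\cdot(\pm\infty)=0$ and the following notation.

- $|x|$ is the sum of the coordinates of $x\ge0$.
- $\Delta=\{y\in\mathbb R_+^O:|y|=1\}$, and $\Delta^\circ$ is its subset where all coordinates are positive.
- $\Omega=\{x\in\mathbb R^I:x_i>0\ \forall i,\ |x|<1\}$.
- A *price vector* is a $P\in(-\infty,+\infty]^O$ with at least one finite coordinate. An offer is *best* for $s$ if it maximizes $sa_\ell-P_\ell$.
- $P$ *supports* $y\in\Delta$ if $y$ is the sales vector of an assignment that uses only best offers, $\mu$-almost everywhere.
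- If $P$ supports $y$, the pair $(P,y)$ is a *resale pair* when $P_j\le c_j$ for all $j\in J$, and an *equilibrium* when $P_j=c_j$ for all $j\in J$.

The *value* of a resale pair is
$$\pi(P,y)=\sum_{i\in I}\min(P_i,\bar T_i)\,y_i+\sum_{j\in J}(P_j-c_j)\,y_j.$$
It is the profit of an operator who also buys the competing offers and resells them, possibly at a loss.

Let $g_i(s)=\min_{j\in J}\{c_j+s(a_i-a_j)\}$. In an equilibrium $(p,y)$, the buyers of $i$ have $g_i\ge p_i$, and the customers of the competition have $g_i\le p_i$. Hence
$$y_i\le\mu\{g_i\ge p_i\},\qquad 1-|y_I|\le\mu\{g_i\le p_i\},\qquad p_iy_i\le\int_{\{g_i\ge p_i\}}|g_i|\,d\mu. \tag{3}$$

**Lemma 4.1.**

1. *Problem (2) has an optimal solution. Its sales $y$ belong to an equilibrium $(p,y)$ such that $p_i\ge T_i$, with $p_i=T_i$ if $y_i<q_i$, and $p_i=+\infty$ if $q_i=0$.*
2. *Every $y\in\Delta^\circ$ is supported by a finite price vector.*
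3. *If $P^r$ supports $y^r$, $y^r\to y$, and $P^r$ tends to a price vector $P$, then $P$ supports $y$.*

*Proof.* The assignments form a convex, weak* sequentially compact subset of $L^\infty(\mu)^O$. The sales and the objective of (2) are linear and weak* continuous, so optimal solutions exist.

For item 1, delete the offers with $q_i=0$. Sending everyone to the competition satisfies the remaining constraints strictly, so Lagrange multipliers $\lambda_i\ge0$ exist. Every optimal solution minimizes the Lagrangian, and hence uses only best offers for the prices $p_i=T_i+\lambda_i$. Complementary slackness gives the rest.

For item 2, consider the least value of $\sum_\ell\int sD_\ell v_\ell\,d\mu$ among assignments with sales $y$. It is a finite convex function on $\Delta$, so it has a subgradient $-P$ at $y\in\Delta^\circ$. A minimizer for $y$ then minimizes $\sum_\ell\int(P_\ell+sD_\ell)v_\ell\,d\mu$ among all assignments.

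For item 3, let $v$ be a weak* limit point of the corresponding assignments $v^r$. If $\ell$ is not best for $s$ under $P$, it is not best under $P^r$ for large $r$. By dominated convergence, $v_\ell$ has integral zero on the set of such $s$. $\square$

The next lemma shows that resale brings no gain. Its proof is a gross substitutes argument in the sense of [13].

**Lemma 4.2.** *For every resale pair $(P,y)$,*
$$R(y_I)\ \ge\ \sum_{i\in I}\min(P_i^+,\bar T_i)\,y_i\ \ge\ \pi(P,y).$$

*Proof.* The second inequality is clear. Let $I'=\{i\in I:P_i>0,\ y_i>0\}$. For small $\varepsilon>0$, give each $i\in I'$ the capacity $y_i$ and the tariff $T_i=\min(P_i,\bar T_i)-\varepsilon$. Give no capacity to the other offers. Let $(p,y')$ be the equilibrium of Lemma 4.1(1), and let $A=\{\ell:p_\ell<P_\ell\}$. Then $A\subseteq I'$.

If $\ell\in A$ is best for $s$ under $P$, then for every $\ell'\notin A$,
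$$sa_\ell-p_\ell>sa_\ell-P_\ell\ge sa_{\ell'}-P_{\ell'}\ge sa_{\ell'}-p_{\ell'}.$$
So all best offers of $s$ under $p$ lie in $A$. Therefore $\sum_Ay'_i\ge\sum_Ay_i$, and the capacity constraints force $y'_i=y_i$ on $A$. For $i\in I'\setminus A$ we have $p_i\ge P_i>T_i$, so again $y'_i=y_i$. All the capacity is thus sold, and we let $\varepsilon\to0$. $\square$

**Lemma 4.3.** *The function $R$ is finite, non-decreasing and upper semicontinuous on $\mathbb R_+^I$, and*
$$R(q)=\max\{\pi(p,y):(p,y)\text{ is an equilibrium},\ p_I\ge0,\ y_I\le q\}.$$

*Proof.* Monotonicity holds by definition. Lemmas 4.1(1) and 4.2 give the formula with a supremum, which is finite by (3).

Let $q^r\to q$, and take admissible equilibria $(p^r,y^r)$ whose values are within $1/r$ of $R(q^r)$. Every subsequence has a further subsequence converging to a pair $(p,y)$ with $p_I\in[0,+\infty]^I$. By Lemma 4.1(3), this pair is an equilibrium, and $y_I\le q$. The values converge to $\pi(p,y)$, because (3) gives $p_i^ry_i^r\to0$ when $p_i^r\to+\infty$. This proves upper semicontinuity. Taking $q^r=q$ shows that the supremum is attained. $\square$

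We now define the analogue of the function $\theta_k$ of [3]. For $x\in\Omega$, let
$$\theta(x)=\sup\{\pi(p,y):(p,y)\text{ is an equilibrium},\ y_I=x\}.$$
This definition makes sense even if some $c_j$ or $\bar T_i$ are negative. Let $R^K$ be the revenue function obtained by adding a large constant $K$ to all the $c_j$ and all the $\bar T_i$.

**Lemma 4.4.** *For $x\in\Omega$, we have $\theta(x)=\lim_{K\to\infty}\big(R^K(x)-K|x|\big)$.*

*Proof.* Adding $K$ to all prices does not change the best offers. So, by Lemma 4.3,
$$R^K(x)-K|x|=\max\{\pi(p,y)-K(|x|-|y_I|)\},$$
the maximum being over the equilibria of the original market with $p_I\ge-K$ and $y_I\le x$. The lower limit is therefore at least $\theta(x)$.

Now take a sequence $K\to\infty$ along which this maximum is bounded below, with maximizers $(p^K,y^K)$. By (3), $\pi$ is bounded above, so $y^K_I\to x$. Since $x\in\Omega$, the first two inequalities of (3) show that $p^K$ stays bounded. Every limit point is an equilibrium with $y_I=x$. The upper limit is thus at most $\theta(x)$. $\square$

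Apply Lemma 4.2 to $R^K$ and let $K\to\infty$, and then apply it to the equilibria of the original market. For every resale pair with $y\in\Delta^\circ$, we obtain
$$\pi(P,y)\le\theta(y_I)\le R(y_I). \tag{4}$$
By Lemma 4.1(2), every $y\in\Delta^\circ$ belongs to a resale pair, since all prices can be lowered by a constant. In particular $\theta$ is finite on $\Omega$.

**Lemma 4.5.** *For every equilibrium $(p,y)$, there are resale pairs $(P^r,y^r)$ with $y^r\in\Delta^\circ$, $y^r\to y$ and $\liminf\pi(P^r,y^r)\ge\pi(p,y)$.*

*Proof.* Start from the offers with positive sales, at the prices $p$, and add the other offers one at a time. To add $\ell$, let $u(s)$ be the largest value of $sa_{\ell'}-P_{\ell'}$ among the offers already present, and let $f(s)=sa_\ell-u(s)$. For small $\varepsilon>0$, set
$$P_\ell=\max\{t:\mu\{f\ge t\}\ge\varepsilon\}.$$
Transfer to $\ell$ all customers with $f>P_\ell$, and a fraction of those with $f=P_\ell$, so that its sales equal $\varepsilon$. The new assignment uses only best offers.

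If $\ell\in J$, then $f\le c_\ell$ almost everywhere, since $(p,y)$ is an equilibrium and adding offers only increases $u$. Hence $P_\ell\le c_\ell$. Moreover, $P_\ell$ does not decrease as $\varepsilon\downarrow0$, and the other sales change by at most $\varepsilon$. For small $\varepsilon$, the sales already present remain positive and the value drops by an arbitrarily small amount. $\square$

**Proposition 4.1.** *Let $\Lambda$ be a concave function on $\Delta^\circ$ such that $\pi(P,y)\le\Lambda(y)\le R(y_I)$ for every resale pair with $y\in\Delta^\circ$. Then $R$ is concave on $\mathbb R_+^I$.*

*In particular, $R$ is concave if $\theta$ is concave. Conversely, $\theta$ is concave if $R^K$ is concave for all large $K$.*

*Proof.* Let $q,q'\in\mathbb R_+^I$ and $\lambda\in(0,1)$. Approximate optimal equilibria for $q$ and $q'$ as in Lemma 4.5, and put $z^r=\lambda y^r+(1-\lambda)y'^r$. Then
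$$R(z^r_I)\ge\Lambda(z^r)\ge\lambda\pi(P^r,y^r)+(1-\lambda)\pi(P'^r,y'^r).$$
The limit of $z_I^r$ is at most $\lambda q+(1-\lambda)q'$. Upper semicontinuity and monotonicity of $R$ give the concavity inequality. The last two statements follow from (4) and Lemma 4.4. $\square$

**Lemma 4.6.** *Let $\emptyset\ne J'\subseteq J$. As $c_j\to+\infty$ for all $j\in J\setminus J'$, the function $R$ converges pointwise to the revenue function $R'$ of the market with competition $J'$.*

*Proof.* The last inequality of (3) remains true with $g_i$ computed from $J'$. The compactness argument of Lemma 4.3 then gives $\limsup R(q)\le R'(q)$.

Conversely, take an optimal equilibrium for $R'(q)$. Move to the offers of $J\setminus J'$ the customers who strictly prefer one of them. This gives an equilibrium of the full market without increasing any sales of the operator, and the mass moved tends to zero. $\square$

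## 5. NECESSARY AND SUFFICIENT CONDITIONS FOR CONVEXITY

Let $F$ be the cumulative distribution function of $\mu$, and let $G(t)=\min\{s:F(s)\ge t\}$ for $0<t<1$. Put
$$h_+(t)=(1-t)\,G(t),\qquad h_-(t)=-t\,G(t).$$
We consider the two conditions
$$(C_+)\quad h_+\text{ is concave on }(0,1),\qquad\qquad(C_-)\quad h_-\text{ is concave on }(0,1).$$
Each implies that $G$ is continuous on $(0,1)$. The *reflection* $s\mapsto-s$, $a_\ell\mapsto-a_\ell$ leaves $R$ unchanged and exchanges the two conditions.

**Remark 5.1.** Suppose that $\mu$ is carried by an open interval on which it has a positive differentiable density $\phi$. At $t=F(s)$,
$$-h_+'(t)=s-\frac{1-F(s)}{\phi(s)},\qquad-h_-'(t)=s+\frac{F(s)}{\phi(s)}.$$
So $(C_+)$ reads $-(1-F)\phi'\le2\phi^2$, and $(C_-)$ reads $F\phi'\le2\phi^2$. These are inequality (1) for $q=1-F$ and for $q=F$.

Number all the offers $1,\dots,N$ so that $a_1\le\dots\le a_N$. Put $\delta_l=a_{l+1}-a_l\ge0$ and $Y_l=y_1+\dots+y_l$, with $Y_0=0$.

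**Lemma 5.1.** *Assume that $G$ is continuous. If $P$ supports $y$ and $y_\ell>0$, then $\ell$ is best for $G(t)$ for every $t\in[Y_{\ell-1},Y_\ell]\cap(0,1)$.*

*Proof.* The segments for which $\ell$ is best form a nonempty closed interval, with possibly infinite endpoints $\alpha\le\beta$. An offer that is best for some $s<\alpha$ is worse than $\ell$, since otherwise it would beat $\ell$ at $\alpha$ too. Hence $\mu(-\infty,\alpha)\le Y_{\ell-1}$. Similarly $\mu(\beta,+\infty)\le1-Y_\ell$. It follows that $\alpha\le G(t)\le\beta$ for $Y_{\ell-1}<t<Y_\ell$. Continuity gives the endpoints. $\square$

### 5.1. Tariffs without upper bounds

In this subsection, $\bar T_i=+\infty$ for all $i$. Extend $G$ and $h_\pm$ to $[0,1]$ by their limits. Since the mean is finite, $h_+(1)=h_-(0)=0$. The values $h_+(0)$ and $h_-(1)$ may be $-\infty$. For $y\in\Delta$ and $j\in J$, define
$$L_j(y)=c_j-\sum_{j'\in J}c_{j'}y_{j'}+\sum_{1\le l<j}\delta_l\,h_-(Y_l)+\sum_{j\le l<N}\delta_l\,h_+(Y_l),\qquad L(y)=\min_{j\in J}L_j(y). \tag{5}$$

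**Proposition 5.1.** *Assume that $G$ is continuous on $(0,1)$. For $y\in\Delta^\circ$, $L(y)$ is the largest value of a resale pair with sales $y$. For every $q\ge0$,*
$$R(q)=\max\{L(y):y\in\Delta,\ y_I\le q\}. \tag{6}$$

*Proof.* Let $y\in\Delta^\circ$, and let $P$ support $y$. By Lemma 5.1, offers $l$ and $l+1$ are both best for $G(Y_l)$, so $P_{l+1}-P_l=\delta_lG(Y_l)$. Supporting prices thus exist, by Lemma 4.1(2), and are unique up to an additive constant. The supporting vector whose $j$-th coordinate is $c_j$ is
$$P^j_\ell=c_j+\sum_{j\le l<\ell}\delta_lG(Y_l)-\sum_{\ell\le l<j}\delta_lG(Y_l). \tag{7}$$
Exchanging the order of summation gives
$$\sum_{\ell\in O}P^j_\ell\,y_\ell-\sum_{j'\in J}c_{j'}y_{j'}=L_j(y). \tag{8}$$
The largest supporting vector with $P_j\le c_j$ for all $j\in J$ is the smallest of the $P^j$. Its value is $L(y)$, which proves the first statement.

By Lemma 4.2, $L(y)\le R(y_I)$ on $\Delta^\circ$. This extends to $\Delta$, because $L:\Delta\to[-\infty,+\infty)$ is continuous and $R$ is upper semicontinuous. Conversely, let $(p,y)$ be an optimal equilibrium for $q$. Lemma 4.5 and the continuity of $L$ give $R(q)=\pi(p,y)\le L(y)$. $\square$

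Formula (6) does not refer to the set of competing offers that keep customers. This is what allows all the pieces of $R$ to be treated at once.

**Theorem 5.1.** *Fix $\mu$ and the qualities, and assume that the tariffs have no upper bounds. The function $R$ is concave on $\mathbb R_+^I$ for every $c\in\mathbb R_+^J$ if and only if both of the following hold:*

1. *if $a_i>a_j$ for some $i\in I$ and $j\in J$, then $\mu$ satisfies $(C_+)$;*
2. *if $a_i<a_j$ for some $i\in I$ and $j\in J$, then $\mu$ satisfies $(C_-)$.*

*Proof.* We first prove sufficiency. If both orders of quality occur, then $h_+$ and $h_-$ are concave. So is $L$, as a minimum of concave functions. By Proposition 5.1 and Lemma 4.2, Proposition 4.1 applies with $\Lambda=L$.

If neither order occurs, all qualities are equal. Then $\theta(x)=|x|\min_jc_j$ is linear, and Proposition 4.1 applies.

If exactly one order occurs, we may assume by reflection that $a_i\ge a_j$ for all $i\in I$ and $j\in J$, and that $(C_+)$ holds. Number the offers so that $J=\{1,\dots,m\}$. Consider an equilibrium with $y_I=x\in\Omega$. For $m\le l<N$, the number $Y_l=1-\sum_{i>l}x_i$ lies in $(0,1)$ and is affine in $x$. By Lemma 5.1, offer $m+1$ and the last competing offer with positive sales are both best for $G(Y_m)$. Hence
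$$p_{m+1}=g_{m+1}(G(Y_m)),\qquad p_{l+1}-p_l=\delta_lG(Y_l)\quad(m<l<N).$$
It follows that
$$\theta(x)=\min_{j\in J}\big\{c_j(1-Y_m)+(a_{m+1}-a_j)\,h_+(Y_m)\big\}+\sum_{m<l<N}\delta_l\,h_+(Y_l).$$
This function is concave, and Proposition 4.1 applies again.

For necessity, it suffices by reflection to prove item 1. Let $a_i>a_j$. Give zero capacity to the other offers of the operator, and remove the other competing offers by Lemma 4.6. The market $\{i,j\}$ then has a concave revenue for every $c_j\ge0$, so its function $\theta$ is concave by Proposition 4.1.

In this market, a price $p_i$ yields the sales $x$ exactly when $\mu\{g_i>p_i\}\le x\le\mu\{g_i\ge p_i\}$. Taking the largest such price gives
$$\theta(x)=c_jx+(a_i-a_j)\,x\,G\big((1-x)+\big),$$
where $G(t+)$ is the right limit. A concave function on $(0,1)$ is continuous. So $G$ is continuous and $h_+$ is concave. $\square$

**Remark 5.2.** Suppose that $|J|=1$ and $G$ is continuous. Then $\theta(y_I)=L(y)$, which is separable in the affine coordinates $Y_1,\dots,Y_{N-1}$. So $\theta$ is concave on an open convex subset of $\Omega$ if and only if each term of (5) is concave on the corresponding range of $Y_l$. For $|I|=1$, this local statement is Theorem 5.1 of [3].

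### 5.2. Tariffs with upper bounds

When a bound is active, the offer is rationed. Its capacity then affects the price of the other offers, while its own revenue remains linear. This leads to the following condition on the qualities.

$(B)$ *For each competing offer, at most one offer of the operator is better than it, and at most one is worse.*

**Theorem 5.2.** *Fix the qualities and a distribution $\mu$ that is not a point mass. The function $R$ is concave on $\mathbb R_+^I$ for every $c\in\mathbb R_+^J$ and every $\bar T\in(0,+\infty]^I$ if and only if conditions 1 and 2 of Theorem 5.1 and condition $(B)$ hold.*

*Proof.* We start with necessity. Conditions 1 and 2 are needed, since the bounds may be infinite. Suppose that $(B)$ fails. By reflection, we may assume that two offers of the operator, labeled $1$ and $2$ here, and a competing offer $j$ satisfy $a_j<a_1\le a_2$. In particular $(C_+)$ holds.

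As in the previous proof, we reduce to the market $\{j,1,2\}$. By Proposition 4.1, its function $\theta$ must be concave for all real $c_j$ and all bounds in $(-\infty,+\infty]$. Take $c_j=0$, and put $Q(X)=G(1-X)$ and $\delta=a_1-a_j>0$. By Lemma 5.1, the equilibrium prices for $x\in\Omega$ are
$$p_1(x)=\delta\,Q(x_1+x_2),\qquad p_2(x)=p_1(x)+(a_2-a_1)\,Q(x_2).$$

Since $XQ(X)$ is concave, $Q$ is locally Lipschitz and has a second-order Taylor expansion almost everywhere. It is non-increasing, and it is not constant because $\mu$ is not a point mass. So there is a point $X_0\in(0,1)$ with such an expansion and with $Q'(X_0)<0$.

Let $x^0=(X_0/2,X_0/2)$, $\bar T_1=+\infty$ and $\bar T_2<p_2(x^0)$. Near $x^0$,
$$\theta(x)=\delta\,x_1Q(x_1+x_2)+\bar T_2\,x_2.$$
Along the line $x^0+t(-\kappa,\kappa+1)$, the coefficient of $t^2$ in the expansion of $\theta$ is
$$\delta\big(-\kappa\,Q'(X_0)+X_0Q''(X_0)/4\big).$$
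It is positive for large $\kappa$, which contradicts concavity.

For sufficiency, it is enough to show that $\theta$ is concave. If $|I|=1$, then $\theta(x)$ is the minimum of $\bar T_ix$ and of the function $\theta$ of the market without bound. The latter is concave by Theorem 5.1 and Proposition 4.1.

Let $|I|\ge2$, and let $b_-$ and $b_+$ be the least and the greatest competing qualities. By $(B)$, at most one offer of the operator has $a_i>b_-$, and at most one has $a_i<b_+$. There are two cases.

- If $b_-<b_+$, the operator has exactly two offers, one of quality at most $b_-$ and one of quality at least $b_+$.
- If $b_-=b_+$, all its offers have this quality, except possibly one better offer and one worse offer.

Consider an equilibrium with $y_I=x\in\Omega$. The competition has positive sales. So, in the second case, each offer of the operator with quality $b_-$ has price $\min_jc_j$.

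If the operator has an offer with $a_i>b_-$, we may number it $N$, and $(C_+)$ holds. By Lemma 5.1, this offer and the preceding offer with positive sales are both best for $G(1-x_N)$. That preceding offer is a competing offer, or has the same quality and price as one. Hence $p_N=g_N(G(1-x_N))$, and
$$x_Np_N=\min_{j\in J}\big\{c_jx_N+(a_N-a_j)\,h_+(1-x_N)\big\}.$$
This is concave in $x_N$, because $a_N\ge b_+$. The offer with $a_i<b_+$, if there is one, is treated by reflection. Thus each $x_ip_i$ is a concave function of $x_i$, and $\theta(x)=\sum_i\min(x_ip_i,\bar T_ix_i)$ is concave. $\square$

**Remark 5.3.** The theorem is unchanged if only finite bounds are allowed. Indeed, by Lemma 4.3, each value $R(q)$ is preserved when the infinite bounds are replaced by large enough finite ones.

**Remark 5.4.** The failure also occurs with a common bound above the competing tariff, which is the convention of [3]. Let $\mu$ be uniform on $[0,1]$. Take one competing offer with quality $0$ and tariff $0$, and two offers with qualities $1$ and $2$ and the common bound $1$. Then
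$$R(q)=q_1(1-q_1-q_2)+q_2\qquad\text{on }[0,\tfrac13]^2.$$
Indeed, an equilibrium with $y_1>0$ has $p_1\le1-y_1-y_2$, and the right-hand side is non-decreasing on this square, which gives the upper bound. The prices $p_1=1-q_1-q_2$ and $p_2=2-q_1-2q_2\ge1$ attain it. The Hessian has determinant $-1$.

## 6. WEIBULL DISTRIBUTION FUNCTION CASE STUDY

Let $F(s)=1-e^{-(s/\eta)^\beta}$ for $s\ge0$, with $\beta,\eta>0$. Theorem 6.1 of [3] proves convexity for $\beta\ge1$ with one offer on each side. We can now treat all menus and all shapes.

**Corollary 6.1.** *Let $\mu$ be a Weibull distribution, and assume that the tariffs have no upper bounds. If $\beta\ge1$, then $R$ is concave for all qualities and all competing tariffs. If $\beta<1$, then $R$ is concave for all competing tariffs if and only if no offer of the operator is better than a competing offer.*

*Proof.* A direct computation gives
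$$-\frac{(1-F)\phi'}{\phi^2}=1+\frac{1-\beta}{\beta\,(s/\eta)^\beta}.$$
This is at most $1$ if $\beta\ge1$, and it tends to $+\infty$ as $s\to0$ if $\beta<1$. By Remark 5.1, $(C_+)$ holds exactly when $\beta\ge1$.

Condition $(C_-)$ always holds. For $\beta<1$, this is because $\phi'<0$. For $\beta\ge1$, the density is log-concave, so $F$ is log-concave [2], that is, $F\phi'\le\phi^2$. Theorem 5.1 concludes the proof. $\square$

## 7. SOLUTION METHODS AND THEIR LIMITS

### 7.1. Convex optimization approach

Assume that the tariffs have no upper bounds and that every $\mu_k$ satisfies $(C_+)$ and $(C_-)$. By (6), problem $(\tilde P)$ has the same optimal value as the convex program
$$\begin{aligned}\max_{t_k,\,y_k}\quad&\sum_kd_kt_k\\ \text{s.t.}\quad&t_k\le L_{k,j}(y_k)&&\forall k,\ \forall j\in J_k,\\ &\sum_{(k,i):\,e\in\mathcal A_k(i)}d_k\,y_{k,i}\le C_e&&\forall e,\\ &y_k\in\Delta_k&&\forall k.\end{aligned}$$
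It has one variable per offer and per market, and one nonlinear constraint per competing offer. Since $L(y)\le R(y_I)$ always holds, an optimal solution satisfies $L(y)=R(y_I)$ on every market. The tariffs are recovered as follows.

**Proposition 7.1.** *Under these assumptions, let $y\in\Delta$ satisfy $L(y)=R(y_I)$, and define $P^j$ by (7). Allocate the capacities $y_I$, and set $T_i=\min_{j\in J}P_i^j$ whenever $y_i>0$. These tariffs are finite and non-negative, and they earn $R(y_I)$.*

*Proof.* If a term of (7), taken with its sign, were $-\infty$, the corresponding term of $L_j(y)$ would be $-\infty$ too. This is excluded, since $L(y)=R(y_I)\ge0$. So each $P^j$ is a price vector, and it is the limit of the vectors (7) along a sequence of $\Delta^\circ$ tending to $y$. By Lemma 4.1(3), it supports $y$, and (8) still holds.

A term whose index $l$ satisfies $j\le l<j'$, with $j,j'\in J$, occurs in (7) with both signs, so it is finite. The vectors $P^j$ therefore differ by finite constants. The smallest one, $P$, forms with $y$ a resale pair of value $L(y)=R(y_I)$.

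Both inequalities of Lemma 4.2 are thus equalities. Hence every offer with positive sales has $P_i\ge0$ if it belongs to $I$, and $P_j=c_j$ if it belongs to $J$. The supporting assignment gives each customer an available offer of least apparent price. It therefore solves (2), and it earns $\pi(P,y)$. $\square$

If these tariffs respect given upper bounds, the solution is also optimal for the problem with those bounds.

### 7.2. The non-concave case

Non-convex optimization over a polytope is NP-hard in general [19]. We show that, in our problem, every single failure of concavity already causes hardness.

We use a result of Feige ([8], Proposition 2.1.2). Consider 3CNF formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. For some $\zeta>0$, it is NP-hard to distinguish the satisfiable ones from those in which every truth assignment violates at least a fraction $\zeta$ of the clauses.

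**Theorem 7.1.** *Fix a market, with or without tariff bounds, whose function $R$ is not concave. Consider the instances of $(\tilde P)$ in which every market is a copy of this one, with $d_k=1$; the input consists of the network, the paths and rational arc capacities. For some $\varepsilon>0$, it is NP-hard to approximate the optimal value of these instances within a factor $1-\varepsilon$.*

*Proof.* We first study two copies of the market that share their capacities. An upper semicontinuous midpoint concave function is concave. So there is a vector $z\ge0$ such that
$$H:=\max\{R(u)+R(w):u,w\ge0,\ u+w\le z\}>2R(z/2).$$
The maximizers form a nonempty compact set. Since $R$ is non-decreasing, none of them has $u=w$.

Choose a maximizer $(u^*,w^*)$ for which $|u^*\vee w^*|$ is least, where $\vee$ is the coordinatewise maximum, and put $b=u^*\vee w^*$. Every maximizer with $u,w\le b$ then satisfies $u\vee w=b$. After exchanging $u^*$ and $w^*$ and relabeling the offers if needed, we have $u_1^*=b_1$ and $w_1^*=b_1-\gamma$ with $\gamma>0$.

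Call a vector $u$ *low* if $u_1\le b_1-\gamma/4$. Under the constraints $u,w\ge0$, $u+w\le z$ and $u,w\le b$, the maximum of $R(u)+R(w)$ is $H$. If both vectors are also required to be low, no maximizer remains feasible. By compactness, the maximum is then $H-\rho$ for some $\rho>0$.

Put $\tau=\zeta\rho/6$. By upper semicontinuity, there are rational vectors $z'>z$ and $b'>b$ such that using them in these constraints, with the same meaning of "low", increases both maxima by at most $\tau$. Choose also a rational number $\sigma\in[3b_1-\gamma,\ 3b_1-3\gamma/4]$. All these constants depend only on the fixed market.

Now take a formula with $V$ variables, and hence $5V/3$ clauses. Create one copy of the market for each literal $\xi$, with capacity vector $q_\xi$. Impose, for all literals $\xi$ with negation $\bar\xi$ and all clauses $\Gamma$,
$$q_\xi\le b',\qquad q_\xi+q_{\bar\xi}\le z',\qquad\sum_{\xi\in\Gamma}q_{\xi,1}\le\sigma.$$
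Each scalar constraint is realized by one arc. The path of an offer visits the arcs of its constraints in a fixed order, and joins them by private arcs of large capacity. The network has polynomial size.

If the formula is satisfiable, give $w^*$ to the true literals and $u^*$ to the false ones. Each clause uses at most $3b_1-\gamma\le\sigma$. This solution is feasible and has value $VH$.

Suppose instead that every truth assignment violates at least a fraction $\zeta$ of the clauses, and take any feasible solution. Each clause contains a literal with a low vector, because $\sigma/3\le b_1-\gamma/4$. Call a variable *bad* if both of its literals have low vectors. For every other variable, make its low literal true if it has one, and complete the truth assignment arbitrarily.

Every violated clause contains a bad variable. Each variable occurs in five clauses, so there are at least $\zeta V/3$ bad variables. The value of the solution is therefore at most
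$$V(H+\tau)-\frac{\zeta V}{3}\rho=V\Big(H-\frac{\zeta\rho}{6}\Big).$$
Any positive $\varepsilon<\zeta\rho/(6H)$ gives the result. $\square$

**Corollary 7.1.** *If a distribution and a set of qualities violate the conditions of Theorem 5.1, then the conclusion of Theorem 7.1 holds for some competing tariffs, without tariff bounds. If the distribution is not a point mass and $(B)$ fails, it holds for some competing tariffs and some finite bounds.*

*Proof.* Combine Theorem 7.1 with Theorems 5.1 and 5.2 and Remark 5.3. $\square$

For example, the problem is hard for each Weibull shape $\beta<1$, with one offer on each side and suitable data. It is also hard for the uniform market of Remark 5.4.

## 8. CONCLUSION

We have characterized the distributions and qualities for which the joint problem of pricing and resource allocation has concave market revenues for all competing tariffs, with any number of offers on either side. Without tariff bounds, the two forms of the condition of Bouhtou and Erbs remain necessary and sufficient, each where it is relevant. Under both of them, the tariffs are read off the solution of an explicit convex program. With arbitrary tariff bounds and a distribution that is not a point mass, condition $(B)$ must be added. Whenever the revenue of a market is not concave, copies of that market give a problem with no polynomial-time approximation scheme, unless P = NP.

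The constant in Theorem 7.1 depends on the market, and we have not determined the best approximation ratio attainable in the non-concave case. Competitors that react to the operator's tariffs are also outside the scope of this work.
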